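\documentclass[10pt,a4paper,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ran}{\operatorname{Ran}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A universal energy bound for linear systems of stochastic Volterra integral equations with a completely monotone kernel and degenerate noise}
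\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bolli and de Feo approach the optimal control of scalar stochastic Volterra integral equations through a property that they call $\Gamma$-smoothing. It is measured by the least energy with which the noise can cancel an impulse of the control by time $t$. They bound this energy by a multiple of $t^{-1/2}$, uniformly over completely monotone kernels, using the fact that the kernel decreases. We ask whether such a bound survives for $n$-dimensional linear systems with a common scalar kernel, a drift matrix and degenerate additive noise, where no monotonicity is left.

It does. Suppose that the control matrix $b$ and the noise matrix $g$ satisfy $b=g\beta$, and that the drift has its spectrum in the closed left half-plane. Then the energy is at most $\kappa n\|\beta\|t^{-1/2}$ for all $t>0$, where $\kappa$ is an absolute constant. An unstable drift costs a factor $e^{\omega t}$. The order $n$ is attained for every kernel. If $b$ is not of the form $g\beta$, the energy is not integrable at $t=0$. The proof extends a Tur\'an-type inequality of K\'os from exponential sums to sums of resolvent kernels of an arbitrary locally integrable completely monotone function. We also find the small-time order of the cost of reaching each reachable state, which extends Seidman's rate for fast controls. Under the Kalman condition and $b=g\beta$, we then solve the Hamilton--Jacobi--Bellman equation for bounded controls, a running cost on the control and a bounded Borel terminal cost.
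\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section{Introduction}

\subsection{Model problems}

\paragraph{Controlled systems of SVIEs.}
We study the stochastic Volterra integral equation (SVIE) in $\R^n$
\begin{equation}\label{eq:svie}
y(s)=z(s)+\int_0^sK(s-r)\,[Cy(r)+bu(r)]\dd r+\int_0^sK(s-r)\,g\dd W(r),
\end{equation}
together with the cost
\begin{equation}\label{eq:cost}
\E\Big[\int_0^T\ell_1(u(s))\dd s+\phi(y(T))\Big].
\end{equation}
The kernel $K$ is scalar, completely monotone and locally square integrable, and $C,b,g$ are matrices. The rank of $g$ may be smaller than $n$, so that some components feel the noise only through the drift. The basic example is the \emph{chain}
\begin{equation}\label{eq:chain}
b=g=e_1,\qquad Ce_j=e_{j+1}\quad(j<n),\qquad Ce_n=0.
\end{equation}
Without control, and for $K\equiv1$, this is Kolmogorov's iterated integral of Brownian motion.

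\paragraph{The energy of a virtual control.}
Let $\cK$ be the matrix resolvent kernel, which solves $\cK=KI+K*C\cK$, and set
\begin{equation}\label{eq:Lambda}
Q_t=\int_0^t\cK(s)gg^*\cK(s)^*\dd s,\qquad \Lambda(t)=Q_t^{-1/2}\,\cK(t)b .
\end{equation}
These are the operators $Q_t^\Gamma$ and $\Lambda^{\Gamma,B}(t)$ of Bolli and de Feo \cite{BdF}, written for \eqref{eq:svie}; the operator $\Gamma$ recovers $y$ from its Markovian lift. The number $|\Lambda(t)u|$ is the least $L^2$ norm of a deterministic input which, put in place of the noise, cancels at time $t$ an impulse $u$ applied at time $0$. It also bounds the derivative of $\E\phi(y(t))$ with respect to that impulse when $|\phi|\le1$. The $\Gamma$-smoothing condition of \cite[Hypothesis 3.3]{BdF} requires $\|\Lambda(t)\|=O(t^{-\gamma})$ as $t\to0$, for some $\gamma<1$.

For $n=1$ and $C\le0$, it is shown in \cite[Proposition 9.5 and Lemma 9.8]{BdF} that $|\Lambda(t)|\le|b/g|\,t^{-1/2}$, whatever the kernel. The reason is that $\cK$ is then positive and non-increasing. For a system, the entries of $\cK$ can increase or oscillate, and $Q_t^{-1/2}$ is sensitive to every cancellation among them. Our question is the following.
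\begin{quote}
\emph{Is the energy bound still universal for systems? That is, can $t^{1/2}\|\Lambda(t)\|$ be bounded independently of the kernel and of the stable drift, and how does the bound grow with the dimension?}
\end{quote}

\subsection{State of the art}

\paragraph{Smoothing and control of SVIEs.}
Markovian lifts of SVIEs are typically not strong Feller \cite{Ha}. This motivates $\Gamma$-smoothing, which develops the partial smoothing of Gozzi and Masiero \cite{GM17,GM} and is verified in \cite{BdF} for scalar equations. Pannier \cite{Pa} proves integration by parts formulae for nonlinear multidimensional SVIEs with non-degenerate noise; for additive noise they cover the direction of the kernel. Control problems for SVIEs have also been treated by backward equations, see \cite{CM} and, in weak formulation and without a lift, \cite{Fo}.

\paragraph{Fast controls and exponential sums.}
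For $K\equiv1$, Seidman \cite{Se} proved that the cost of fast controls is of order $t^{-k-1/2}$, where $k$ is the highest power of the drift needed in the Kalman condition. Two-term expansions of the Gramian are given in \cite{TZ}. Gramians and minimum energy controls for fractional systems are studied in \cite{MT}.

Still for $K\equiv1$, a bound that is uniform in the drift amounts to an endpoint inequality for exponential sums. Improving a result of Hal\'asz, K\'os \cite{Ko} proved that
\begin{equation}\label{eq:kos}
|h(0)|\le2N\|h\|_{L^2(0,1)}\qquad\text{for } h(s)=\sum_{j=1}^Na_je^{\lambda_js},\quad a_j,\lambda_j\in\mathbb C,\quad\Re\lambda_j\ge0 .
\end{equation}
See \cite{Er} for the history and for better constants. If $K$ is a sum of $N$ exponentials and $C$ is stable, then \eqref{eq:kos} gives an energy bound with the factor $2nN$. This is lost when $N\to\infty$, as it must in any approximation of a rough kernel. The usual tools for exponential sums are translation invariance and the local estimates of Tur\'an and Nazarov \cite{Na}. Neither is available uniformly over completely monotone kernels.

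\subsection{Our results}

The works above leave two points open:
\begin{itemize}
\item when $\Gamma$-smoothing holds for \eqref{eq:svie}, and whether its constant can be chosen independently of $K$ and $C$;
\item what replaces Seidman's rate for a kernel with no scaling property.
\end{itemize}

\paragraph{The universal energy bound.}
Section \ref{sec:setting} fixes the setting. In Section \ref{sec:endpoint} we extend \eqref{eq:kos}, with an absolute constant, to the functions whose Laplace transform is a rational function of $\hat K$ with stable poles (Theorem \ref{thm:endpoint}). A special case is
\[
\Big|\sum_{j=1}^na_jK^{*j}(t)\Big|\le\frac{\kappa n}{\sqrt t}\,\Big\|\sum_{j=1}^na_jK^{*j}\Big\|_{L^2(0,t)} .
\]
The idea is that, near the endpoint, such a function is close to an exponential polynomial of order $O(n)$, however many exponentials $K$ contains. The whole interval $(0,t)$ is needed: with $(t/2,t)$ in its place there is no uniform constant even for $n=2$ (Proposition \ref{prop:nolocal}).

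In Section \ref{sec:energy} we answer the question (Theorem \ref{thm:energy}). If $b=g\beta$ and all eigenvalues of $C$ have non-positive real part, then
\[
\|\Lambda(t)\|\le\kappa\,n\,\|\beta\|\,t^{-1/2}\qquad\text{for all }t>0 .
\]
For general $C$ there is an extra factor $e^{\omega t}$. For the chain \eqref{eq:chain} the order $n$ is attained by every kernel. If $b$ is not of the form $g\beta$, then $\|\Lambda\|$ is not integrable at $0$. We also show that reaching a state in the $k$-th Kalman layer in a short time $t$ has a cost of order $1/\|K^{*(k+1)}\|_{L^2(0,t)}$ (Theorem \ref{thm:gramian}).

\paragraph{Optimal control.}
In Sections \ref{sec:conv} and \ref{sec:hjb} we assume $b=g\beta$, the Kalman condition, a compact control set and a continuous $\ell_1$. For every bounded Borel $\phi$, we identify the value function with the unique mild solution of the Hamilton--Jacobi--Bellman (HJB) equation and prove a verification theorem. If the Hamiltonian has a Lipschitz minimizer, the closed loop equation has a unique strong solution, which is optimal. Section \ref{sec:examples} contains examples. The last one shows that $\Gamma$-smoothing can fail if the components have different kernels.

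\section{The stochastic optimal control problem}\label{sec:setting}

\paragraph{Notations.}
Matrix norms are operator norms, $\Ran$ is the range, and $\hat f$ is the Laplace transform of $f$. We put
\[
\psi=1/\hat K,\qquad I_K(t)=\int_0^tK(s)\dd s,\qquad N_j(t)=\|K^{*j}\|_{L^2(0,t)},\qquad \Sigma=\{p\ne0:|\arg p|<3\pi/4\}.
\]
The properties of $\psi$ that we need are collected in Appendix \ref{app}. By Young's inequality,
\begin{equation}\label{eq:young}
\|K^{*j}\|_{L^1(0,t)}\le I_K(t)^j,\qquad N_{i+j}(t)\le I_K(t)^jN_i(t).
\end{equation}

\begin{hypothesis}[Standing Assumptions]\label{hyp}\
\begin{enumerate}[label=(\roman*)]
\item $K:(0,\infty)\to(0,\infty)$ is completely monotone and $\int_0^1K^2<\infty$.
\item $C\in\R^{n\times n}$, $g\in\R^{n\times d}$, $b\in\R^{n\times d'}$ and $z\in C([0,T];\R^n)$.
\item $W$ is a $d$-dimensional Brownian motion for a filtration $(\mathcal F_s)$ satisfying the usual conditions. The set $U\subset\R^{d'}$ is compact and non-empty, and $\mathcal U$ is the set of progressively measurable $U$-valued processes.
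\item $\ell_1:U\to\R$ is continuous, and $\phi:\R^n\to\R$ is bounded and Borel.
\end{enumerate}
\end{hypothesis}

Every non-zero kernel admitted in \cite{BdF} satisfies (i). The function $\psi$ increases to $\infty$ on $[0,\infty)$, so we may define
\begin{equation}\label{eq:omega}
\omega=\min\{p\ge0:\ \psi(p)\ge\Re c\text{ for every eigenvalue $c$ of }C\}.
\end{equation}
In particular, $\omega=0$ if the spectrum of $C$ lies in the closed left half-plane.

\paragraph{State equation.}
The resolvent kernel is
\begin{equation}\label{eq:neumann}
\cK=\sum_{j\ge0}K^{*(j+1)}C^j,\qquad\hat\cK(p)=(\psi(p)I-C)^{-1}.
\end{equation}
After multiplication by $e^{-ps}$, the series converges in $L^1\cap L^2(0,\infty)$ as soon as $\|C\|\hat K(p)<1$. By Lemma \ref{lem:inversion}, $\cK$ has a real analytic version on $(0,\infty)$, which we always use. The solution of \eqref{eq:svie} is
\[
y(s)=z(s)+(\cK*Cz)(s)+\int_0^s\cK(s-r)\,[bu(r)\dd r+g\dd W(r)].
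\]

\paragraph{Cost functional.}
For $t\in[0,T]$, $m\in\R^n$ and $u\in\mathcal U$, set
\begin{equation}\label{eq:M}
M(s)=m+\int_t^s\cK(T-r)\,[bu(r)\dd r+g\dd W(r)],\qquad s\in[t,T],
\end{equation}
and
\[
J(t,m,u)=\E\Big[\int_t^T\ell_1(u(s))\dd s+\phi(M(T))\Big],\qquad V(t,m)=\inf_{u\in\mathcal U}J(t,m,u).
\]
For $t=0$ and $m=z(T)+(\cK*Cz)(T)$ we have $M(T)=y(T)$, so $J$ is the cost \eqref{eq:cost}. In the lifted notation of \cite{BdF}, $m$ is the variable $\Gamma\mathcal S(T-t)x$ through which the value function depends on the lifted state $x$. We will not need the lift itself.

\paragraph{Reachable states.}
Let $E_{-1}=\{0\}$, $E_k=\sum_{j=0}^k\Ran(C^jg)$ and $E=E_{n-1}$. The Kalman condition is $E=\R^n$.

\begin{lemma}[Range of the Gramian]\label{lem:range}
For $0\le s<t$ we have $\Ran(Q_t-Q_s)=E$.
\end{lemma}

\begin{proof}
A vector $\xi$ is in the kernel of $Q_t-Q_s$ if and only if $g^*\cK^*\xi$ vanishes on $(s,t)$, hence on $(0,\infty)$ by analyticity. By \eqref{eq:neumann}, this means that $\sum_j\hat K(p)^{j+1}g^*(C^*)^j\xi=0$ for all large $p$. This holds exactly when $\xi\perp E$.
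\end{proof}

We use the standard description of the minimum energy (see \cite[Theorem 4.1]{BdF}):
\begin{equation}\label{eq:dual}
\begin{aligned}
|Q_t^{-1/2}h|&=\min\Big\{\|\eta\|_{L^2(0,t)}:\int_0^t\cK(t-s)g\eta(s)\dd s=h\Big\}\\
&=\sup\{\langle h,\xi\rangle:\langle Q_t\xi,\xi\rangle\le1\}.
\end{aligned}
\end{equation}
All three quantities are $+\infty$ if $h\notin E$. This defines $\|\Lambda(t)\|\in[0,\infty]$ in every case.

\section{An Endpoint Inequality for Resolvent Kernels}\label{sec:endpoint}

In this section $K$ is any non-zero completely monotone function that is integrable near $0$.

\begin{definition}[Resolvent Sums]
For $n\ge1$ and $\theta\ge0$, the class $\cE_n(K,\theta)$ consists of the complex functions $f$ on $(0,\infty)$ whose Laplace transform converges absolutely for large $\Re p$ and equals
\begin{equation}\label{eq:F}
F(p)=\frac{\Pi(\psi(p))}{\prod_{j=1}^n(\psi(p)-c_j)},
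\end{equation}
where $\Pi$ is a polynomial of degree less than $n$ and $\Re c_j\le\theta$ for all $j$. We take the analytic version of $f$ given by Lemma \ref{lem:inversion}.
\end{definition}

For $K\equiv1$ we have $\psi(p)=p$, and these functions are exponential polynomials. For $c_1=\dots=c_n=0$ they are the linear combinations of $K,\dots,K^{*n}$.

\begin{theorem}[Endpoint Inequality]\label{thm:endpoint}
There is an absolute constant $\kappa$ with the following property. If $f\in\cE_n(K,\theta)$ and $\omega\ge0$ satisfies $\psi(\omega)\ge\theta$, then
\[
|f(t)|\le\kappa\,n\,e^{\omega t}\,t^{-1/2}\,\|f\|_{L^2(0,t)}\qquad\text{for all }t>0 .
\]
For $\theta=0$ one may take $\omega=0$.
\end{theorem}

If $K$ is a sum of $N$ exponentials, the equation $\psi(p)=c$ has $N$ roots. The first lemma says that, for stable $c$, at most one of them lies in $\Sigma$.

\begin{lemma}[At Most One Pole]\label{lem:onepole}
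If $\Re c\le0$, then $\psi-c$ has at most one zero in $\Sigma$, counted with multiplicity. Such a zero has non-positive real part.
\end{lemma}

\begin{proof}
The second claim holds because $\Re\psi>0$ in the right half-plane (Lemma \ref{lem:psi}). In particular, a zero in $\Sigma$ is not real. Write $\hat K(p)=\int(p+x)^{-1}\mu(\mathrm dx)$. This shows that $\Im\psi(p)$ has the sign of $\Im p$. If there were two zeros $p_1,p_2$, possibly equal, we could therefore assume after conjugation that both have argument in $[\pi/2,3\pi/4)$.

Put $h(x)=(p_1+x)^{-1}(p_2+x)^{-1}$. The relation $\hat K(p_1)=\hat K(p_2)$, or $\hat K'(p_1)=0$ for a double zero, gives $\int h\dd\mu=0$. Hence, for every real $x_0$,
\begin{equation}\label{eq:x0}
\frac1c=\hat K(p_1)=\int(p_2+x)h(x)\,\mu(\mathrm dx)=\int(x-x_0)h(x)\,\mu(\mathrm dx).
\end{equation}
On $[0,\infty)$, the function $\Theta(x)=\arg(p_1+x)+\arg(p_2+x)$ decreases strictly from a value in $[\pi,3\pi/2)$ to $0$. Choose $x_0$ with $\Theta(x_0)=\pi/2$. Then
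\[
(x-x_0)\Re h(x)=(x-x_0)\,|h(x)|\cos\Theta(x)>0\qquad\text{for }x\ne x_0.
\]
The measure $\mu$ is not concentrated at $x_0$, since $\int h\dd\mu=0$. So \eqref{eq:x0} gives $\Re(1/c)>0$, a contradiction.
\end{proof}

Let $p_c$ denote the zero of $\psi-c$ in $\Sigma$, and set $p_c=1$ if there is none.

\begin{lemma}[Minimum Modulus]\label{lem:minmod}
There is an absolute constant $\delta_0>0$ such that, for $\Re c\le0$, $p\neq0$ and $|\arg p|\le2\pi/3$,
\[
|\psi(p)-c|\ge\delta_0\,\min\{1,|\log p-\log p_c|\}\;|\psi(|p|)-c| .
\]
\end{lemma}

\begin{proof}
Let $R=3\pi/4$ and consider
\[
h(\zeta)=\frac{\psi(|p|e^\zeta)-c}{\psi(|p|)-c},\qquad|\zeta|<R .
\]
Since $\Re c\le0$, the denominator has modulus at least $\max\{\psi(|p|),|c|\}$. Lemma \ref{lem:psi} then gives $|h|\le3e^R+1<33$. Also $h(0)=1$, and $h$ has at most one zero $\zeta_0$ by Lemma \ref{lem:onepole}.

Put $B(\zeta)=R(\zeta-\zeta_0)/(R^2-\bar\zeta_0\zeta)$, or $B=1$ if there is no zero. The function $h/B$ has no zeros, is bounded by $33$, and has modulus at least $1$ at the origin. Harnack's inequality for $\log(33/|h/B|)$ gives $|h|\ge33^{-16}|B|$ on $|\zeta|\le8R/9=2\pi/3$. Take $\zeta=i\arg p$. If $\zeta_0$ exists, then $|B(\zeta)|\ge|\zeta-\zeta_0|/(2R)$ and $\zeta-\zeta_0=\log p-\log p_c$. The claim follows with $\delta_0=33^{-16}/5$.
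\end{proof}

An exponential polynomial $\sum_jP_j(s)e^{\lambda_js}$ has \emph{order} $\sum_j(1+\deg P_j)$. By letting exponents coalesce, \eqref{eq:kos} extends to exponential polynomials of order at most $N$ with $\Re\lambda_j\ge0$. We use it in this form.

\begin{proof}[Proof of Theorem \ref{thm:endpoint}]
\emph{Reductions.} By Lemma \ref{lem:psi}(iv), $\psi(\cdot+\omega)-\theta$ is the reciprocal Laplace transform of another kernel $K_1$ of the same class, and $e^{-\omega s}f(s)\in\cE_n(K_1,0)$. So we may assume $\theta=\omega=0$. Replacing $f$ by $f(t\,\cdot)$ and $K$ by $tK(t\,\cdot)$, we may assume $t=1$. Formula \eqref{eq:F} defines $F$ as a meromorphic function on $\Sigma$. Set
\[
r=1000\,n,\qquad D=\max_{p\in[r,2r]}|F(p)| .
\]

\emph{Step 1: extrapolation from the real axis.} Let $\mathcal I=[\psi(r),\psi(2r)]$. For $w\in\mathcal I$ we have $|w-c_j|\le2|\psi(r)-c_j|$, because $|\mathcal I|\le\psi(r)\le|\psi(r)-c_j|$. Therefore
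\[
\max_{\mathcal I}|\Pi|\le2^nD\prod_j|\psi(r)-c_j|.
\]
Bernstein's bound for the growth of a polynomial outside an interval gives
\[
|\Pi(w)|\le\Big(2+\frac{4|w-\psi(r)|}{|\mathcal I|}\Big)^n\max_{\mathcal I}|\Pi|,\qquad w\in\mathbb C .
\]
Let $w=\psi(p)$ with $p\in\Sigma$ and $|p|\ge r/2$. By Lemma \ref{lem:psi}(iii), the bracket is at most $148|p|/r$. Thus
\begin{equation}\label{eq:extrap}
|F(p)|\le D\Big(\frac{296|p|}{r}\Big)^n\prod_{j=1}^n\frac{|\psi(r)-c_j|}{|\psi(p)-c_j|},\qquad p\in\Sigma,\quad|p|\ge r/2 .
\end{equation}

\emph{Step 2: $D\le2\|f\|_{L^1(0,1)}$.} For $\Re q\ge r/2$ we have $|\psi(q)-c_j|\ge\Re\psi(q)\ge\psi(r)/2$. So $F$ is holomorphic and bounded there. By Lemma \ref{lem:psi}(iii) and $|\mathcal I|\le\psi(r)$, each quotient in \eqref{eq:extrap} is at most $1+72|q|/r\le74|q|/r$. Hence
\begin{equation}\label{eq:line}
|F(q)|\le D\,(148|q|/r)^{2n},\qquad\Re q=r/2 .
\end{equation}
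Let $N=2n+1$, and let $\chi$ be the density of a sum of $N$ independent variables, each uniform on $[0,1/N]$. Its transform is
\[
\Phi(\zeta)=\int_0^1e^{\zeta s}\chi(s)\dd s=\Big(\frac{e^{\zeta/N}-1}{\zeta/N}\Big)^N,
\]
and $|\Phi(\zeta)|\le(2N/|\zeta|)^N$ for $\Re\zeta\le0$.

Fix $p\in[r,2r]$. The function $G(s)=\int_0^se^{-p\tau}f(\tau)\dd\tau$ has Laplace transform $F(p+\zeta)/\zeta$. Apply Parseval's identity on a line $\Re q=\lambda$, where $q=p+\zeta$ and $\lambda$ is large. Then move the line to $\Re q=r/2$, crossing the pole $q=p$. This gives
\[
\int_0^1G(s)\chi(s)\dd s=F(p)+\frac1{2\pi i}\int_{\Re q=r/2}F(q)\,\frac{\Phi(q-p)}{q-p}\dd q .
\]
The left side has modulus at most $\|f\|_{L^1(0,1)}$. On the line we have $|q-p|\ge|q|$. By \eqref{eq:line} and $N\le3n$, the last term has modulus at most
\[
D\Big(\frac{296N}{r}\Big)^{2n}\frac{2N}{2\pi}\int_{\Re q=r/2}\frac{|\mathrm dq|}{|q|^2}
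=D\Big(\frac{296N}{r}\Big)^{2n}\frac{2N}{r}\le\frac D2 .
\]
Taking the maximum over $p$ proves the claim.

\emph{Step 3: a contour that avoids the poles.} Write $p_j=p_{c_j}$. Since $\int_\R\log^+(1/|x|)\dd x=2$, averaging yields $\vartheta\in[7\pi/12,2\pi/3]$ and $\rho\in[r,er]$ such that
\[
\sum_j\log^+\frac1{\big|\vartheta-|\arg p_j|\big|}\le8n,\qquad
\sum_j\log^+\frac1{\big|\log\rho-\log|p_j|\big|}\le2n .
\]
Let $\mathcal C=\mathcal C(\rho,\vartheta)$ be the contour of Lemma \ref{lem:inversion}. The first inequality on its rays, and the second on its arc, give
\[
\prod_j\min\{1,|\log p-\log p_j|\}\ge e^{-8n},\qquad p\in\mathcal C .
\]
For $|p|\ge r$ we also have $|\psi(r)-c_j|\le|\psi(|p|)-c_j|$. Lemma \ref{lem:minmod} and \eqref{eq:extrap} now show that
\begin{equation}\label{eq:contour}
|F(p)|\le D\,(A|p|/r)^n\le D\,A^ne^{|p|/1000}\quad\text{on }\mathcal C,\qquad A=296e^8/\delta_0 .
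\end{equation}

\emph{Step 4: approximation by an exponential polynomial.} By Lemma \ref{lem:inversion} and the residue theorem, $f=f_1+f_2$ on $(0,\infty)$. Here
\[
f_2(s)=\frac1{2\pi i}\int_{\mathcal C}e^{ps}F(p)\dd p,
\]
and $f_1(s)$ is the sum of the residues of $e^{ps}F(p)$ in $\{|p|>\rho,\ |\arg p|<\vartheta\}$. By Lemma \ref{lem:onepole}, $f_1$ is an exponential polynomial of order at most $n$, and its exponents have non-positive real parts.

Let $s$ be complex with $|s-1|\le1/8$. On the rays of $\mathcal C$ we have $\Re(ps)\le-|p|/8$, since $\cos\vartheta\le-1/4$. On the arc we have $|p|\le3000n$. By \eqref{eq:contour}, $f_2$ is therefore holomorphic on this disc and bounded there by $2^{k_0n}D$, for an absolute integer $k_0$. Let $\mathcal T$ be its Taylor polynomial of degree $k_0n$ at $s=1$. Cauchy's estimates give $|f_2-\mathcal T|\le D$ on $[15/16,1]$.

The function $h(s)=(f_1+\mathcal T)(1-s/16)$ is an exponential polynomial of order at most $(k_0+2)n$, and its exponents have non-negative real parts. It satisfies $\|h\|_{L^2(0,1)}\le4\|f\|_{L^2(0,1)}+D$. By \eqref{eq:kos} and Step 2,
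\[
|f(1)|\le D+|h(0)|\le\big(2+12(k_0+2)n\big)\|f\|_{L^2(0,1)} .\qedhere
\]
\end{proof}

\begin{remark}
Step 2 plays the role of the infinite-finite range inequalities for exponential sums in \cite{Er}, and Step 3 is an argument of Cartan type. The value of $\kappa$ given by the proof is large. For $K\equiv1$ and real $c_j\le0$ one may take $\kappa=1$ \cite[Theorem 4.1]{Er}. We do not know whether this holds for every kernel when the $c_j$ are real and non-positive.
\end{remark}

For exponential sums, $(0,t)$ can be replaced by $(t/2,t)$ by translation. For resolvent sums this fails in a strong sense.

\begin{proposition}[No Local Version]\label{prop:nolocal}
As $K$ ranges over the bounded completely monotone kernels, the real multiples of $K*K-2K\in\cE_2(K,0)$ are dense in $C([1/2,1];\R)$. In particular, no inequality $|f(1)|\le\kappa'\|f\|_{L^2(1/2,1)}$ holds on $\cE_2(K,0)$ with $\kappa'$ independent of $K$.
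\end{proposition}

\begin{proof}
By the Weierstrass theorem it suffices to approximate $h(s)=\sum_{j=1}^Nh_je^{-js}$ with real $h_j$. For $L>N+1$ put
\[
G(p)=\frac p{p+L}\Big(1-\delta\sum_{j=1}^N\frac{h_j}{j(p+j)}\Big).
\]
Fix $\delta>0$ so small that the bracket equals $\prod_j(p+a_j)/(p+j)$ with real $a_j$ and $|a_j-j|<1/2$. Then
\[
G(p)=\exp\Big(-\int_0^L\frac{w(x)}{p+x}\dd x\Big),
\]
where $w$ equals $0$ or $2$ between $a_j$ and $j$, and equals $1$ elsewhere. Since $0\le w\le2$, the function $G^{1/2}$ obtained by halving the exponent maps the upper half-plane into itself. It is positive on $(0,\infty)$ and tends to $1$ at infinity. It therefore has the form \eqref{eq:cbf}, and
\[
1-G(p)^{1/2}=\int\frac{x\,\nu(\mathrm dx)}{p+x}.
\]
This is the Laplace transform of a completely monotone kernel $K$, which is bounded because $p\hat K(p)\le L$.

The function $f=K*K-2K$ has Laplace transform $(1-\hat K)^2-1=G-1$. By partial fractions,
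\[
f(s)=\delta\sum_{j=1}^N\frac{h_j}{L-j}\,e^{-js}+O(L)\,e^{-Ls}.
\]
Hence $Lf/\delta\to h$ uniformly on $[1/2,1]$ as $L\to\infty$.
\end{proof}

\section{Minimum Energy Analysis}\label{sec:energy}

\subsection{The universal bound}

\begin{theorem}[Universal Energy Bound for Systems]\label{thm:energy}
Assume Hypothesis \ref{hyp}. Let $\kappa$ be the constant of Theorem \ref{thm:endpoint}, and let $\omega$ be given by \eqref{eq:omega}.
\begin{enumerate}[label=(\roman*)]
\item If $b=g\beta$ for some matrix $\beta$, then
\begin{equation}\label{eq:main}
\|\Lambda(t)\|\le\kappa\,n\,\|\beta\|\,e^{\omega t}\,t^{-1/2}\qquad\text{for all }t>0 .
\end{equation}
\item If $\Ran b\not\subseteq\Ran g$, then $\int_0^t\|\Lambda(s)\|\dd s=\infty$ for every $t>0$.
\item For the chain \eqref{eq:chain} and every kernel $K$,
\[
\limsup_{t\to0}\,t\,\|\Lambda(t)\|^2\ge\frac{n(n-1)}2 .
\]
\end{enumerate}
Consequently, the $\Gamma$-smoothing condition holds on bounded time intervals if and only if $\Ran b\subseteq\Ran g$, and it then holds with $\gamma=1/2$.
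\end{theorem}

\begin{proof}
\emph{Proof of (i).} Let $\xi\in\R^n$. By \eqref{eq:neumann} and Cramer's rule, each component of $g^*\cK^*\xi$ belongs to $\cE_n(K,\psi(\omega))$. Apply Theorem \ref{thm:endpoint} to each component and add the squares:
\[
|g^*\cK(t)^*\xi|\le\kappa ne^{\omega t}t^{-1/2}\langle Q_t\xi,\xi\rangle^{1/2}.
\]
Since $\langle\cK(t)bu,\xi\rangle=\langle\beta u,g^*\cK(t)^*\xi\rangle$, the claim follows from \eqref{eq:dual}.

\emph{Proof of (ii).} Choose $\xi\perp\Ran g$ and a unit vector $u$ with $\langle bu,\xi\rangle=1$. By \eqref{eq:young} and \eqref{eq:neumann}, as $t\to0$,
\[
\int_0^t\langle\cK(s)bu,\xi\rangle\dd s=I_K(t)(1+o(1)),\qquad\langle Q_t\xi,\xi\rangle^{1/2}=O\big(I_K(t)N_1(t)\big).
\]
Suppose that $\|\Lambda\|$ is integrable near $0$. By \eqref{eq:dual} and $Q_s\le Q_t$, the first integral is at most $\langle Q_t\xi,\xi\rangle^{1/2}\int_0^t\|\Lambda(s)\|\dd s=o(I_K(t))$. This is a contradiction.

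\emph{Proof of (iii).} Here $Q_t$ is the Gram matrix of $K,\dots,K^{*n}$ in $L^2(0,t)$, and it is invertible by Lemma \ref{lem:range}. Jacobi's formula gives
\begin{equation}\label{eq:logdet}
\frac{\mathrm d}{\mathrm dt}\log\det Q_t=\langle Q_t^{-1}\cK(t)g,\cK(t)g\rangle=\|\Lambda(t)\|^2 .
\end{equation}
By Hadamard's inequality, \eqref{eq:young} and $I_K(t)\le t^{1/2}N_1(t)$,
\[
\det Q_t\le\prod_{j=1}^nN_j(t)^2\le N_1(t)^{n(n+1)}\,t^{n(n-1)/2}.
\]
If $t\|\Lambda(t)\|^2\le a$ for all small $t$, then \eqref{eq:logdet} shows that $t^{-a}\det Q_t$ stays away from zero as $t\to0$. Hence $a\ge n(n-1)/2$.
\end{proof}

\subsection{The cost of fast controls}

We now determine the size of the Gramian itself. The key point is that convolution powers are linearly independent, uniformly in the kernel.

\begin{lemma}[Uniform Independence]\label{lem:indep}
There is $\delta_n>0$, depending only on $n$, such that for every $K$ as in Hypothesis \ref{hyp}, every $t>0$ and all real $a_1,\dots,a_n$,
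\[
\Big\|\sum_{j=1}^na_jK^{*j}\Big\|_{L^2(0,t)}^2\ge\delta_n\sum_{j=1}^na_j^2N_j(t)^2 .
\]
\end{lemma}

\begin{proof}
By scaling, let $t=1$ and write $N_j=N_j(1)$. Put $f=\sum_ja_jK^{*j}$, and $\|f\|_\lambda^2=\int_0^\infty e^{-2\lambda s}f(s)^2\dd s$ for $\lambda\ge1$. We have
\begin{equation}\label{eq:hilbert}
\int_\lambda^\infty\hat f(p)^2\dd p\le\pi\|f\|_\lambda^2,\qquad
\|K^{*j}\|_\lambda^2\le\frac{2^j}\pi\int_\lambda^\infty\hat K(p)^{2j}\dd p .
\end{equation}
The first bound is Hilbert's inequality for the kernel $1/(s+s')$. The second follows from Plancherel's theorem and $|\hat K(\lambda+i\tau)|\le\sqrt2\,\hat K(\lambda+|\tau|)$.

By linear independence of the monomials and scaling, there is $c>0$, depending only on $n$, such that
\[
\int_0^L\Big(\sum_ja_jw^j\Big)^2\dd w\ge c\sum_ja_j^2\int_0^Lw^{2j}\dd w\qquad\text{for all }L>0 .
\]
Integrating over level sets, the same inequality holds with any non-increasing weight on $(0,\infty)$ in place of $1_{(0,L)}$. The function $\hat K$ is decreasing and convex. So the substitution $w=\hat K(p)$ carries Lebesgue measure on $(\lambda,\infty)$ to such a weight. With \eqref{eq:hilbert}, this gives
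\[
\|f\|_\lambda^2\ge c\,2^{-n}\sum_ja_j^2\|K^{*j}\|_\lambda^2 .
\]
Finally, $s^{1-j}K^{*j}(s)$ is non-increasing, being an integral of $\prod_{i=1}^jK(su_i)$ over the simplex $\sum_iu_i=1$. It follows that
\[
\|K^{*j}\|_\lambda^2\ge e^{-2}\lambda^{1-2j}N_j^2,\qquad K^{*j}(s)^2\le(2j-1)s^{2j-2}N_j^2\quad(s\ge1).
\]
Subtracting the contribution of $(1,\infty)$ from $\|f\|_\lambda^2$, we obtain
\[
\|f\|_{L^2(0,1)}^2\ge\Big(c\,2^{-n}e^{-2}\lambda^{1-2n}-2n^2\int_1^\infty s^{2n-2}e^{-2\lambda s}\dd s\Big)\sum_ja_j^2N_j^2 .
\]
The bracket is positive for a large $\lambda$ depending only on $n$.
\end{proof}

\begin{theorem}[Fast Controls with Memory]\label{thm:gramian}
Assume Hypothesis \ref{hyp}. There are $\varepsilon_n,\kappa_n>0$, depending only on $n$, such that whenever $\|C\|I_K(t)\le\varepsilon_n$ and $\xi\in\R^n$,
\begin{equation}\label{eq:gramian}
\kappa_n^{-1}S_t(\xi)\le\langle Q_t\xi,\xi\rangle^{1/2}\le\kappa_nS_t(\xi),\qquad
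S_t(\xi)=\sum_{j=0}^{n-1}N_{j+1}(t)\,|g^*(C^*)^j\xi| .
\end{equation}
If also $I_K(t)\le1$ and $h\in E_k\setminus E_{k-1}$, then
\begin{equation}\label{eq:seidman}
|Q_t^{-1/2}h|\asymp\frac1{\|K^{*(k+1)}\|_{L^2(0,t)}},
\end{equation}
with constants that depend on $C,g,h$ but not on $K$ or $t$.
\end{theorem}

\begin{proof}
Put $a_j=g^*(C^*)^j\xi$. Then $\langle Q_t\xi,\xi\rangle^{1/2}$ is the $L^2(0,t)$ norm of $\sum_{j\ge0}a_jK^{*(j+1)}$. By Lemma \ref{lem:indep}, applied to each component, the sum over $j<n$ has norm between $(\delta_n/n)^{1/2}S_t(\xi)$ and $S_t(\xi)$.

To bound the other terms we may assume $C\ne0$. By the Cayley--Hamilton theorem, the numbers $x_j=\|C\|^{-j}|a_j|$ satisfy $x_{j+n}\le\sum_{i<n}\binom nix_{j+i}$. Hence $x_j\le2^{n(j-n+1)}\max_{i<n}x_i$ for $j\ge n$. Let $\varepsilon=\|C\|I_K(t)\le2^{-n-1}$. By \eqref{eq:young}, for $j\ge n$,
\[
N_{j+1}(t)|a_j|\le2^{n(j-n+1)}\max_{i<n}\varepsilon^{j-i}N_{i+1}(t)|a_i|\le(2^n\varepsilon)^{j-n+1}S_t(\xi).
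\]
These terms add up to at most $2^{n+1}\varepsilon S_t(\xi)$. This proves \eqref{eq:gramian} if $\varepsilon_n$ is small enough.

If $I_K(t)\le1$, then $N_j(t)$ is non-increasing in $j$. Writing $h=\sum_{j\le k}C^jg\eta_j$, we get
\[
|\langle h,\xi\rangle|\le\max_j|\eta_j|\;\frac{S_t(\xi)}{N_{k+1}(t)}\qquad\text{for every }\xi .
\]
Conversely, fix $\xi\perp E_{k-1}$ with $\langle h,\xi\rangle=1$. Then $S_t(\xi)\le N_{k+1}(t)\sum_{j<n}|a_j|$. By \eqref{eq:dual} and \eqref{eq:gramian}, these two bounds give \eqref{eq:seidman}.
\end{proof}

\section{Smoothing of the Convolution Away from the Terminal Time}\label{sec:conv}

In this section and the next we assume Hypothesis \ref{hyp}, $b=g\beta$ and the Kalman condition.

For $0\le t<s\le T$ and bounded Borel $\varphi$, put
\[
P_{t,s}[\varphi](m)=\int\varphi(m+\xi)\,\mathcal N(0,Q_{T-t}-Q_{T-s})(\mathrm d\xi),
\]
and let $P_{t,t}$ be the identity. These are the transition operators of \eqref{eq:M} without control. By Lemma \ref{lem:range} the covariance is invertible, so $P_{t,s}[\varphi]$ is smooth with bounded derivatives.

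For a function $v(t,m)$, let $\nabla^Bv(t,m)\in\R^{d'}$ be the gradient at $u=0$ of $u\mapsto v(t,m+\cK(T-t)bu)$. In $\nabla^BP_{t,s}[\varphi]$, the time variable is $t$. Define
\[
H_{min}(q)=\min_{u\in U}\{\langle q,u\rangle+\ell_1(u)\},\qquad\Delta(q,u)=\langle q,u\rangle+\ell_1(u)-H_{min}(q)\ge0 .
\]
The function $H_{min}$ is Lipschitz with constant $R_U=\max_U|u|$.

Differentiating the convolution in the mild HJB equation involves an increment of the Gramian; this is also the covariance that appears in the proof of \cite[Lemma 5.3]{BdF}. By Proposition \ref{prop:nolocal}, such increments admit no universal energy bound for $n\ge2$. We therefore do not appeal to the abstract results of \cite{BdF}. Instead we use a non-uniform bound away from $T$, and Theorem \ref{thm:energy} to reach $T$.

\begin{lemma}[Local Smoothing]\label{lem:local}
For every $S<T$ there is $c_S$, depending on the system, such that
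\[
\|\nabla^BP_{t,s}[\varphi]\|_\infty\le c_S(s-t)^{-1/2}\|\varphi\|_\infty,\qquad0\le t<s\le S .
\]
\end{lemma}

\begin{proof}
Differentiating the Gaussian density bounds the left side by
\[
\|\varphi\|_\infty\,\big\|(Q_{T-t}-Q_{T-s})^{-1/2}\cK(T-t)b\big\| .
\]
Let $\mathcal V$ be the finite-dimensional space spanned by the entries of $\cK$, with any norm. As in the proof of Theorem \ref{thm:energy}(i), it suffices to show that
\[
|f(\tau)|\le c\,\delta^{-1/2}\|f\|_{L^2(\tau-\delta,\tau)}\qquad\text{for }f\in\mathcal V,\quad[\tau-\delta,\tau]\subset[T-S,T].
\]
We may assume that $\delta$ is small.

The elements of $\mathcal V$ are analytic. So, for each $\tau$, finitely many derivatives at $\tau$ determine $f\in\mathcal V$. By compactness there are $N$ and $c'>0$ such that $\sum_{i<N}|f^{(i)}(\tau)|\ge c'\|f\|$ for all $\tau\in[T-S,T]$. Taylor's formula and the equivalence of norms on polynomials of degree less than $N$ give
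\[
\delta^{-1/2}\|f\|_{L^2(\tau-\delta,\tau)}\ge c''\sum_{i<N}\delta^i|f^{(i)}(\tau)|-O(\delta^N\|f\|).
\]
The sum is at least $c'\delta^{N-1}\|f\|$, so it absorbs the error for small $\delta$. Keeping the term $i=0$ proves the claim.
\end{proof}

For $S<T$, a \emph{solution on $[0,S]$} is a bounded Borel function $v$ on $[0,S]\times\R^n$ such that $\nabla^Bv$ exists and is bounded on $[0,S)\times\R^n$, and
\begin{equation}\label{eq:mildS}
v(t,\cdot)=P_{t,S}[v(S,\cdot)]+\int_t^SP_{t,s}\big[H_{min}(\nabla^Bv(s,\cdot))\big]\dd s,\qquad t\le S .
\end{equation}
By the Chapman--Kolmogorov equation, it is also a solution on $[0,S']$ for every $S'<S$.

\begin{lemma}[Stability and Fundamental Identity]\label{lem:identity}
Let $v,\tilde v$ be solutions on $[0,S]$, and let $t<S<T$.
\begin{enumerate}[label=(\roman*)]
\item There is $c_S'$, independent of $v,\tilde v$ and $t$, such that
\[
\|\nabla^B(v-\tilde v)(t,\cdot)\|_\infty\le c_S'(S-t)^{-1/2}\|(v-\tilde v)(S,\cdot)\|_\infty .
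\]
\item For $m\in\R^n$ and $u\in\mathcal U$,
\begin{equation}\label{eq:identity}
\E\Big[\int_t^S\ell_1(u(s))\dd s+v(S,M(S))\Big]=v(t,m)+\E\int_t^S\Delta\big(\nabla^Bv(s,M(s)),u(s)\big)\dd s .
\end{equation}
\item The last term of \eqref{eq:identity} can be made arbitrarily small by controls that are non-anticipative Borel functionals of $W-W(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:local} we may differentiate \eqref{eq:mildS}:
\begin{equation}\label{eq:grad}
\nabla^Bv(t,\cdot)=\nabla^BP_{t,S}[v(S,\cdot)]+\int_t^S\nabla^BP_{t,s}\big[H_{min}(\nabla^Bv(s,\cdot))\big]\dd s .
\end{equation}
Subtracting the same formula for $\tilde v$ and using the singular Gronwall lemma gives (i).

\emph{Proof of (ii).} Let $\varphi$ be bounded and Borel, and let $t<s\le T$. By Girsanov's theorem, $W+\int_t^\cdot\beta u$ is a Brownian motion under an equivalent measure. Under that measure, $P_{r,s}[\varphi](M(r))$ is the conditional expectation of $\varphi(M(s))$ given $\mathcal F_r$. Since $M$ is continuous, martingale convergence yields
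\begin{equation}\label{eq:levy}
P_{r,s}[\varphi](M(r))\longrightarrow\varphi(M(s))\quad\text{a.s. as }r\uparrow s .
\end{equation}
The function $(r,m)\mapsto P_{r,s}[\varphi](m)$ is a smooth solution of the backward Kolmogorov equation for $r<s$. For $s\le S$, It\^o's formula, \eqref{eq:levy} and Lemma \ref{lem:local} therefore give
\[
\E\varphi(M(s))-P_{t,s}[\varphi](m)=\E\int_t^s\big\langle\nabla^BP_{r,s}[\varphi](M(r)),u(r)\big\rangle\dd r .
\]
Use this with $s=S$ and $\varphi=v(S,\cdot)$. Use it also with $\varphi=H_{min}(\nabla^Bv(s,\cdot))$ and integrate over $s\in(t,S)$. Adding the two, and applying Fubini's theorem, \eqref{eq:mildS} and \eqref{eq:grad}, we get
\[
\E\Big[v(S,M(S))+\int_t^SH_{min}\big(\nabla^Bv(s,M(s))\big)\dd s\Big]-v(t,m)=\E\int_t^S\big\langle\nabla^Bv(r,M(r)),u(r)\big\rangle\dd r .
\]
This is \eqref{eq:identity}.

\emph{Proof of (iii).} Removing $(t,t+\varepsilon)$ from the integral in \eqref{eq:grad} changes it by $O(\varepsilon^{1/2})$ and leaves a Lipschitz function of $m$. So $\nabla^Bv(s,\cdot)$ is uniformly continuous for each $s<S$.

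Let $\upsilon:\R^{d'}\to U$ be a Borel map with $\Delta(q,\upsilon(q))=0$. Then $\Delta(q,\upsilon(q'))\le2R_U|q-q'|$. Given a partition $(s_i)$ of $[t,S]$, define recursively
\[
u(s)=\upsilon\big(\nabla^Bv(s,M(s_i))\big),\qquad s\in[s_i,s_{i+1}).
\]
As the mesh tends to $0$, we have $\E|M(s)-M(s_i)|\to0$ uniformly over all controls. The last term of \eqref{eq:identity} then tends to $0$ by dominated convergence.
\end{proof}

\section{The HJB Equation, Verification and Optimal Feedback Controls}\label{sec:hjb}

\begin{definition}[Mild Solution]
A bounded Borel function $v$ on $[0,T]\times\R^n$ is a \emph{mild solution} of the HJB equation if $\nabla^Bv$ exists for $t<T$, the function $(T-t)^{1/2}\nabla^Bv$ is bounded, and
\begin{equation}\label{eq:mild}
v(t,\cdot)=P_{t,T}[\phi]+\int_t^TP_{t,s}\big[H_{min}(\nabla^Bv(s,\cdot))\big]\dd s,\qquad t\in[0,T].
\end{equation}
\end{definition}

\begin{theorem}[Existence and Regularity]\label{thm:hjb}
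Assume Hypothesis \ref{hyp}, $b=g\beta$ and the Kalman condition. Put $L=\|\phi\|_\infty+T\|\ell_1\|_\infty$. Then $V$ is a mild solution, and for $t<T$,
\begin{equation}\label{eq:Vbounds}
|V(t,m)-V(t,m')|\le L\,|Q_{T-t}^{-1/2}(m-m')|,\qquad
|\nabla^BV(t,m)|\le\frac{\kappa n\|\beta\|Le^{\omega(T-t)}}{\sqrt{T-t}} .
\end{equation}
Moreover, $\nabla^BV(t,\cdot)$ is Lipschitz, uniformly for $t$ in compact subsets of $[0,T)$.
\end{theorem}

\begin{proof}
\emph{Truncated problems.} Fix $S<T$. Regard \eqref{eq:grad}, with terminal datum $P_{S,T}[\phi]$, as a fixed point equation for $q=\nabla^Bv$ among bounded Borel functions. Its first term is $\nabla^BP_{t,T}[\phi]$, which is bounded for $t\le S$. By Lemma \ref{lem:local}, the right side is a contraction in the norm $\sup e^{-\lambda(S-t)}|q(t,m)|$ for large $\lambda$. Inserting the fixed point in \eqref{eq:mildS} gives a solution $v^S$ on $[0,S]$ with $v^S(S,\cdot)=P_{S,T}[\phi]$. By Lemma \ref{lem:identity},
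\begin{equation}\label{eq:vS}
v^S(t,m)=\inf_{u\in\mathcal U}\E\Big[\int_t^S\ell_1(u(s))\dd s+P_{S,T}[\phi](M(S))\Big].
\end{equation}
The infimum may be restricted to non-anticipative functionals $u=u(W)$ of the increments of $W$ after $t$.

\emph{A bound that does not depend on $S$.} For such a control, the expectation in \eqref{eq:vS} equals $\E\,\Xi(W)$, where
\[
\Xi(W)=\int_t^S\ell_1(u(s))\dd s+\phi\Big(m+\int_t^S\cK(T-s)bu(s)\dd s+\int_t^T\cK(T-s)g\dd W(s)\Big).
\]
Note that $|\Xi|\le L$. Let $\eta\in L^2(t,T;\R^d)$ have minimal norm subject to $\int_t^T\cK(T-s)g\eta(s)\dd s=m'-m$, and put $W^\eta=W+\int_t^\cdot\eta$. Starting from $m'$, the control $u(W^\eta)$ has cost $\E\,\Xi(W^\eta)$. The Cameron--Martin theorem and Pinsker's inequality give
\[
|\E\,\Xi(W^\eta)-\E\,\Xi(W)|\le L\|\eta\|_{L^2}.
\]
By \eqref{eq:dual} and symmetry in $m,m'$, the first bound in \eqref{eq:Vbounds} holds for $v^S$. Take $m'-m$ in the range of $\cK(T-t)b$ and use \eqref{eq:main}. This gives the second bound for $v^S$.

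\emph{Passage to the limit.} For $u\in\mathcal U$, remove the drift $\beta u$ on $[S,T]$ by Girsanov's theorem. Under the new measure, $\phi(M(T))$ has expectation $\E P_{S,T}[\phi](M(S))$. Pinsker's inequality then gives, on $[0,S]\times\R^n$,
\[
|v^S-V|\le\|\phi\|_\infty\|\beta\|R_U\sqrt{T-S}+\|\ell_1\|_\infty(T-S).
\]
Fix $S''<S'<T$ and apply Lemma \ref{lem:identity}(i) on $[0,S']$. It shows that $\nabla^Bv^S$ converges uniformly on $[0,S'']\times\R^n$ as $S\uparrow T$. Hence $\nabla^BV$ exists and equals the limit, and \eqref{eq:Vbounds} holds. The second bound in \eqref{eq:Vbounds} is integrable in time. So dominated convergence in \eqref{eq:mildS} gives \eqref{eq:mild} for $V$.

Finally, $V$ and its translates in $m$ are solutions on $[0,S']$, and $V(S',\cdot)$ is Lipschitz. Lemma \ref{lem:identity}(i) gives the last assertion.
\end{proof}

\begin{theorem}[Verification and Optimal Feedback]\label{thm:verif}
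Under the assumptions of Theorem \ref{thm:hjb}, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item $V$ is the only mild solution. A control $u\in\mathcal U$ is optimal at $(t,m)$ if and only if $\Delta(\nabla^BV(s,M(s)),u(s))=0$ almost everywhere for $\mathrm ds\otimes\mathrm d\mathbb P$.
\item Suppose that there is a Lipschitz map $\upsilon:\R^{d'}\to U$ with $\Delta(q,\upsilon(q))=0$ for all $q$. Then, for every $t<T$ and $m\in\R^n$, equation \eqref{eq:M} with the feedback
\[
u(s)=\upsilon\big(\nabla^BV(s,M(s))\big),\qquad s<T,
\]
has a unique strong solution on $[t,T]$, and this control is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of (i).} Let $v$ be a mild solution. It is a solution on $[0,S]$ for every $S<T$, and $\|v(S,\cdot)-P_{S,T}[\phi]\|_\infty\to0$ as $S\uparrow T$. By \eqref{eq:levy}, $v(S,M(S))\to\phi(M(T))$ almost surely. Letting $S\uparrow T$ in \eqref{eq:identity} gives
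\[
J(t,m,u)=v(t,m)+\E\int_t^T\Delta\big(\nabla^Bv(s,M(s)),u(s)\big)\dd s .
\]
The integrand is non-negative. Its integral over $[S,T]$ is $O(\sqrt{T-S})$, uniformly in $u$. By Lemma \ref{lem:identity}(iii), the expected integral over $[t,S]$ can be made arbitrarily small. Hence $v=V$, and the characterization of optimal controls follows from the same identity.

\emph{Proof of (ii).} By Theorem \ref{thm:hjb}, the drift of the closed loop equation is bounded and uniformly Lipschitz in $m$ on $[t,S]$, for each $S<T$. So there is a unique strong solution on $[t,T)$. It extends continuously to $T$, because $\upsilon$ is bounded and $\cK\in L^2(0,T)$. It is optimal by (i).
\end{proof}

\begin{remark}
The corresponding feedback result for the scalar equation, \cite[Theorem 8.4]{BdF}, assumes that $\phi$ has a Lipschitz derivative. Here $\phi$ may be discontinuous.
\end{remark}

\section{Examples}\label{sec:examples}

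\begin{example}[Riemann--Liouville kernels]
Let $K(t)=t^{\alpha-1}/\Gamma(\alpha)$ with $1/2<\alpha\le1$, so that $\psi(p)=p^\alpha$. Theorem \ref{thm:endpoint} applies to the Mittag-Leffler sums
\[
f(t)=\sum_{j=1}^na_j\,t^{\alpha-1}E_{\alpha,\alpha}(c_jt^\alpha),\qquad\Re c_j\le0,
\]
with a constant independent of $\alpha$ and of the $c_j$. The cost \eqref{eq:seidman} has order $t^{1/2-(k+1)\alpha}$, which is Seidman's rate when $\alpha=1$. For the chain \eqref{eq:chain}, $\det Q_t$ is a multiple of $\prod_{j=1}^nt^{2j\alpha-1}$. So \eqref{eq:logdet} gives the exact value
\[
t\,\|\Lambda(t)\|^2=\alpha n(n+1)-n .
\]
\end{example}

\begin{example}[Logarithmic kernel]
Let $K(t)=\log(1+1/t)$. Then $K(tu)\le K(t)+\log(1/u)$ for $u\le1$, and dominated convergence gives $K^{*j}(t)\sim t^{j-1}\log^j(1/t)/(j-1)!$ as $t\to0$. The cost \eqref{eq:seidman} therefore has order $t^{-k-1/2}\log^{-(k+1)}(1/t)$.
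\end{example}

\begin{example}[Two different kernels]
The assumption of a common kernel cannot be dropped. Let $w(x)=x^{-3/8}J_{-3/4}(2\sqrt x)$, where $J$ is the Bessel function. Integrating its power series gives
\[
\int_0^\infty e^{-xt}w(x)\dd x=t^{-1/4}e^{-1/t}=:f(t).
\]
Let $K_1$ and $K_2$ be the Laplace transforms of $|w|+w$ and $|w|$. They are completely monotone. They are square integrable near $0$, because $|w(x)|=O(x^{-3/4}+x^{-5/8})$. Consider the system
\[
y_i(s)=\int_0^sK_i(s-r)\,[u(r)\dd r+\mathrm dW(r)],\qquad i=1,2,
\]
with scalar $u$ and $W$, so that the control acts exactly as the noise does. Since $K_1-K_2=f$, testing with $\xi=(1,-1)$ gives
\[
\|\Lambda(t)\|^2\ge\frac{f(t)^2}{\int_0^tf(s)^2\dd s}\sim\frac2{t^2}\qquad(t\to0).
\]
Thus $\|\Lambda\|$ is not integrable at $0$, and $\Gamma$-smoothing fails.
\end{example}

\appendix
\section{Completely monotone kernels}\label{app}

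Let $K(t)=\int_{[0,\infty)}e^{-xt}\mu(\mathrm dx)$ be non-zero and integrable near $0$. Then $\hat K(p)=\int(p+x)^{-1}\mu(\mathrm dx)$ is holomorphic and non-zero on $\mathbb C\setminus(-\infty,0]$. On $(0,\infty)$ it decreases strictly to $0$. By \cite[Theorems 6.2 and 7.3]{SSV}, its reciprocal has the form
\begin{equation}\label{eq:cbf}
\psi(p)=a_0+a_1p+\int_{(0,\infty)}\frac p{p+x}\,\nu(\mathrm dx),\qquad a_0,a_1\ge0,\quad\nu\ge0,\quad\int\frac{\nu(\mathrm dx)}{1+x}<\infty .
\end{equation}
We set $\psi(0)=a_0$. The same theorems give two converse statements. First, every function \eqref{eq:cbf} that is unbounded on $(0,\infty)$ is $1/\hat K$ for such a kernel. Second, every holomorphic function on $\mathbb C\setminus(-\infty,0]$ that is positive on $(0,\infty)$ and maps the upper half-plane into itself has the form \eqref{eq:cbf}.

\begin{lemma}[Estimates for $\psi$]\label{lem:psi}
Let $r>0$.
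\begin{enumerate}[label=(\roman*)]
\item $\psi(r)<\psi(\lambda r)\le\lambda\psi(r)$ for $\lambda>1$, and $\Re\psi(p)\ge\psi(\Re p)$ for $\Re p>0$.
\item $\psi(|p|)/3\le|\psi(p)|\le3\psi(|p|)$ for $p\in\Sigma$.
\item $|\psi(p)-\psi(r)|\le36\,(|p|/r)\,(\psi(2r)-\psi(r))$ for $p\in\Sigma$ with $|p|\ge r/2$.
\item If $\omega\ge0$ and $\psi(\omega)\ge\theta$, then $\psi(\cdot+\omega)-\theta$ is unbounded and has the form \eqref{eq:cbf}.
\end{enumerate}
\end{lemma}

\begin{proof}
We already know that $\psi$ increases strictly. The other inequalities in (i) hold for each term of \eqref{eq:cbf}.

For $p\in\Sigma$ and $x\ge0$ we have $|p+x|\ge\cos(3\pi/8)(|p|+x)\ge(|p|+x)/3$. Using this in the formulas for $\hat K$ and $\psi$ gives (ii).

For (iii), write
\[
\psi(p)-\psi(r)=(p-r)\Big(a_1+\int\frac{x\,\nu(\mathrm dx)}{(p+x)(r+x)}\Big).
\]
Compare with the same formula at $p=2r$, using $|p-r|\le3|p|$ and $2r+x\le12|p+x|$.

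Statement (iv) follows from the identity
\[
\frac{p+\omega}{p+\omega+x}=\frac\omega{\omega+x}+\frac x{\omega+x}\cdot\frac p{p+\omega+x}.\qedhere
\]
\end{proof}

\begin{lemma}[Inversion]\label{lem:inversion}
Let $f$ have a Laplace transform that converges absolutely for large $\Re p$ and has the form \eqref{eq:F}. For $\vartheta\in(\pi/2,3\pi/4)$, let $\mathcal C(\rho,\vartheta)$ consist of the rays $\{\arg p=\pm\vartheta,\ |p|\ge\rho\}$ and the arc $\{|p|=\rho,\ |\arg p|\le\vartheta\}$, oriented from the lower ray to the upper one. Then, for all large $\rho$ and almost every $s>0$,
\[
f(s)=\frac1{2\pi i}\int_{\mathcal C(\rho,\vartheta)}e^{ps}F(p)\dd p .
\]
The right side is real analytic on $(0,\infty)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:psi}(ii), $F$ is holomorphic and bounded on the part of $\Sigma$ outside a large disc. The second primitive of $f$ has transform $F(p)/p^2$, which is integrable on vertical lines. Apply the inversion formula to it, deform the line into $\mathcal C(\rho,\vartheta)$, and differentiate twice in $s$. On the rays $e^{ps}$ decays exponentially, locally uniformly for $s$ in a complex neighbourhood of $(0,\infty)$. This justifies the differentiation and gives analyticity.
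\end{proof}

\begin{small}
\begin{thebibliography}{99}

\bibitem{BdF} G.~Bolli and F.~de Feo. Optimal control of stochastic Volterra integral equations with completely monotone kernels and stochastic differential equations on Hilbert spaces with unbounded control and diffusion operators. arXiv:2602.17578, 2026.

\bibitem{CM} F.~Confortola and E.~Mastrogiacomo. Feedback optimal control for stochastic Volterra equations with completely monotone kernels. arXiv:1112.3818.

\bibitem{Er} T.~Erd\'elyi. Inequalities for exponential sums. arXiv:1602.02315.

\bibitem{Fo} N.~Fontana. Optimal control and mean field games in weak formulation for stochastic Volterra equations. arXiv:2612.22430, 2026.

\bibitem{GM17} F.~Gozzi and F.~Masiero. Stochastic optimal control with delay in the control I: solving the HJB equation through partial smoothing. \emph{SIAM J. Control Optim.} 55 (2017), 2981--3012.

\bibitem{GM} F.~Gozzi and F.~Masiero. Lifting partial smoothing to solve HJB equations and stochastic control problems. arXiv:2306.06016.

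\bibitem{Ha} Y.~Hamaguchi. Markovian lifting and asymptotic log-Harnack inequality for stochastic Volterra integral equations. arXiv:2304.06683.

\bibitem{Ko} G.~K\'os. Two Tur\'an type inequalities. \emph{Acta Math. Hungar.} 119 (2008), 219--226.

\bibitem{MT} D.~Mozyrska and D.~F.~M.~Torres. Minimal modified energy control for fractional linear control systems with the Caputo derivative. arXiv:1004.3113.

\bibitem{Na} F.~L.~Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St. Petersburg Math. J.} 5 (1994), 663--717.

\bibitem{Pa} A.~Pannier. Functional integration by parts formulae for stochastic Volterra processes. arXiv:2605.30068, 2026.

\bibitem{SSV} R.~L.~Schilling, R.~Song and Z.~Vondra\v{c}ek. \emph{Bernstein Functions: Theory and Applications}. Second edition, De Gruyter, 2012.

\bibitem{Se} T.~I.~Seidman. How violent are fast controls? \emph{Math. Control Signals Systems} 1 (1988), 89--95.

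\bibitem{TZ} E.~Tr\'elat and E.~Zuazua. Two-term small-time spectral expansions for controllability Gramians. arXiv:2609.37077, 2026.

\end{thebibliography}
\end{small}

\end{document}
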